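# Minimization in spaces of measures without global maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization with a Radon-norm penalty and Hilbert-space data is studied for compact operators whose kernel has a known modulus of continuity. An adaptive algorithm is presented which uses only point evaluations of the kernel and exact solutions of finite-dimensional convex problems. Its error bound contracts by the factor $3/4$ per iteration, and the whole sequence of iterates converges in the weak* sense. Neither uniqueness nor non-degeneracy of the minimizer is assumed. One iteration may evaluate the kernel at many points, and the main results bound the total number of evaluations. For kernels of Hölder order $0<\nu\le2$ on the $d$-dimensional torus, this number is optimal on each individual problem, up to a factor depending only on $d$ and $\nu$, among methods which guarantee their accuracy from pointwise information. Optimality holds for small tolerances, provided that zero is not a minimizer and that the Hölder seminorm of the kernel is at most a fixed fraction of the bound known to the methods.

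**Keywords:** Vector-valued Radon measures, Tikhonov functional, adaptive refinement, weak* convergence, error certificates, instance optimality.

**AMS Subject Classification (2020):** 65J20, 46E27, 90C34, 65Y20.

## 1 Introduction

The subject of this paper is the numerical solution of

$$\min_{\mu\in\mathcal M(\Omega,\mathbb R^m)}T_\alpha(\mu),\qquad T_\alpha(\mu)=\frac{\|K^*\mu-f\|^2}{2}+\alpha\|\mu\|_{\mathcal M}. \tag{1}$$

Here, $H$ is a real Hilbert space, $K:H\to\mathcal C_0(\Omega,\mathbb R^m)$ is linear and continuous, $f\in H$ and $\alpha>0$. We write $T^*$ for the minimal value and $r(\mu)=T_\alpha(\mu)-T^*$.

Bredies and Pikkarainen [7] introduced a conditional gradient method for (1) which inserts one delta peak per iteration. Their convergence theorem [7, Theorem 3] gives $r(\mu^n)=\mathcal O(n^{-1})$ and weak* convergence along subsequences. Convergence of the whole sequence is obtained when the minimizer is unique. Every iteration requires a global maximizer of the modulus of $K(f-K^*\mu^n)$. The theorem does not account for the cost of this non-convex subproblem.

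The method has since been developed in several directions. Local descent in the peak positions is analysed in [5] and leads to finite termination in [10]. Full optimization of the coefficients gives asymptotically linear convergence [6, 12, 17]. In [15], quadratic convergence is reached while many, though not all, of the global maximizations are avoided. These fast rates rest on non-degeneracy assumptions. Typically, the optimal dual variable $w^*=K(f-K^*\mu^*)$ has to attain its maximal modulus at finitely many points, with definite Hessians, linearly independent kernel values and non-zero coefficients. Accelerated proximal schemes achieve $\mathcal O(n^{-2})$, possibly with a logarithm, under conditions on the operator [8, 19]. The stochastic particle method in [9] has algebraic rates which deteriorate with the dimension.

Closest to the present work is the adaptive refinement method of Flinth, de Gournay and Weiss [13]. It replaces global maximization by upper bounds for the discrete dual variable on dyadic cells. It converges under mild hypotheses, and at a linear rate under additional non-degeneracy assumptions. To our knowledge, the number of kernel evaluations which a given, possibly degenerate, problem (1) requires has not been determined.

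We treat compact operators $K$ for which a modulus of continuity of the kernel is known. Finite-dimensional convex problems are assumed to be solved exactly, and the cost is measured in kernel evaluations. The results are the following.

- The iterates satisfy $r(\mu^n)\le\frac14\|f\|^2(3/4)^n$, and the whole sequence converges in the weak* sense to a prescribed minimizer. The iterates can be thinned to $J$ peaks with error $\mathcal O(J^{-1})$ and the same limit. For the operators considered, the conclusions of [7, Theorem 3] thus hold without uniqueness and without global maximization.
- Apart from the initial grid, the entire run up to accuracy $\varepsilon$ costs at most six times as much as one branch-and-bound test of dual feasibility, carried out with a fixed safety margin. The comparison is with the nearly optimal dual vector for which this test is cheapest. This bound is what gives the geometric rate its content, since uniform refinement also converges geometrically.
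- For kernels of Hölder order $0<\nu\le2$ on the torus $\mathbb T^d$, the number of evaluations is $\mathcal O(I(\varepsilon))$, where

$$I(\varepsilon)=\inf_v\int_{\mathbb T^d}\big(\alpha-|(Kv)(x)|_*\big)^{-d/\nu}\,\mathrm dx \tag{2}$$

and $v$ ranges over the feasible $\varepsilon$-optimal vectors of the predual problem. Suppose that zero is not a minimizer and that the Hölder seminorm is at most a fixed fraction of its known bound. Then, for small $\varepsilon$, every method which guarantees accuracy $\varepsilon$ from pointwise information needs as many points on the same problem, up to a factor depending only on $d$ and $\nu$.

Integrals like (2) are known from the certified maximization of a single Lipschitz function, see Hansen, Jaumard and Lu [14] and Bachoc, Cesari and Gerchinovitz [1]. The latter prove an instance-wise lower bound, up to a logarithm, by hiding bumps between the evaluation points, and we use this device as well. The new difficulty in (1) is that the function to be examined is unknown. An error $\varepsilon$ in the functional determines $w^*$ only up to $\mathcal O(\sqrt\varepsilon)$, whereas the cost depends on level sets of height $\varepsilon$.

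Several ingredients of the algorithm are borrowed. Cell-wise bounds are used as in [13], the level constraint comes from bundle methods [16], and averaging a feasible vector with a relaxed one is the in-out strategy of [3]. The way in which costs are charged to cells resembles the primal-dual technique of [2]. Conditional gradient iterates need not converge [4], and selecting a limit by a second convex functional is a standard remedy, see for instance [11]. What we add is a choice of the relaxed dual vector, together with a splitting rule, which makes the total work comparable to that of the best certificate.

The paper is organized as follows. Section 2 recalls the duality theory and introduces cell hierarchies. Section 3 presents the algorithm and its convergence. Matching upper and lower complexity bounds for Hölder-continuous kernels are proved in Section 4. Section 5 contains explicit rates and examples, and Section 6 a summary.

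## 2 Duality and cell hierarchies

This section collects the facts on which the algorithm is built. The space $\mathbb R^m$ carries a norm $|\cdot|$ with dual norm $|\cdot|_*$. Measures are normed with the former and continuous functions with the latter. We take $\Omega$ to be a compact metric space, see Remark 1 for the locally compact case, and we assume $f\ne0$. The *kernel* of $K$ is

$$k:\Omega\to\mathcal L(\mathbb R^m,H),\qquad k(x)u=K^*(u\delta_x),$$

so that $(Kv)(x)=k(x)^*v$. For $v\in H$, define the predual objective and the *slack* by

$$D(v)=\langle f,v\rangle-\frac{\|v\|^2}{2},\qquad s_v(x)=\alpha-|(Kv)(x)|_*.$$

Both are concave in $v$. We call $v$ *feasible* if $s_v\ge0$ on $\Omega$.

**Proposition 1.** [7, Propositions 1–3 and their proofs] *The functional $T_\alpha$ is sequentially weak\* lower semi-continuous and has a minimizer. The residual $v^*=f-K^*\mu^*$ is the same for all minimizers $\mu^*$. It is feasible and satisfies $D(v^*)=T^*$. With $w^*=Kv^*$ and the polar decomposition $\mu^*=\sigma^*|\mu^*|$, one has $\sigma^*\cdot w^*=\alpha$ almost everywhere with respect to $|\mu^*|$.*

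Since $0<T^*\le T_\alpha(0)=\|f\|^2/2$, we have $0<\|v^*\|\le\|f\|$. Expanding the square shows that, for all $\mu$ and $v$,

$$\begin{aligned}T_\alpha(\mu)-D(v)&=\frac{\|f-K^*\mu-v\|^2}{2}+\alpha\|\mu\|_{\mathcal M}-\langle\mu,Kv\rangle\\&\ge\frac{\|f-K^*\mu-v\|^2}{2}+\int_\Omega s_v\,\mathrm d|\mu|.\end{aligned} \tag{3}$$

In particular, $D(v)\le T^*$ for feasible $v$. The elements of

$$\mathcal V(\varepsilon)=\{v\in H:\ v\text{ feasible},\ D(v)\ge T^*-\varepsilon\}$$

are called *$\varepsilon$-certificates*. By (3), each of them satisfies

$$\frac{\|v-v^*\|^2}{2}+\int_\Omega s_v\,\mathrm d|\mu^*|\le\varepsilon. \tag{4}$$

The prior knowledge about the kernel is encoded as follows. Put

$$\eta_\ell=4^{-\ell}\frac{\alpha}{16\|f\|},\qquad\ell\ge0.$$

**Definition 1.** A *cell hierarchy* for $k$ is a sequence $\mathcal Q_0,\mathcal Q_1,\ldots$ of finite partitions of $\Omega$ into non-empty Borel sets, each refining its predecessor, whose maximal diameters tend to zero. Every cell $Q\in\mathcal Q_\ell$ is equipped with a finite set of *nodes* $X_Q\subset\overline Q$ and Borel functions $\varphi_{Q,y}:Q\to[0,1]$, $y\in X_Q$, which sum to one and satisfy

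$$\Big\|k(x)-\sum_{y\in X_Q}\varphi_{Q,y}(x)k(y)\Big\|\le\eta_Q:=\eta_\ell\qquad\text{for all }x\in Q. \tag{5}$$

Cells of different generations $\ell$ are regarded as different. The *children* of $Q\in\mathcal Q_\ell$ are the cells of $\mathcal Q_{\ell+1}$ contained in $Q$. The *cost* $c_Q$ is the sum of $\#X_{Q'}$ over the children $Q'$ of $Q$.

*Remark 1.* By the Arzelà–Ascoli theorem, $K$ is compact if and only if $k$ is continuous in norm. In this case, sufficiently fine nested partitions with one node per cell form a hierarchy. It can be set up from a modulus of continuity alone, without evaluating $k$.

If $\Omega$ is a separable locally compact metric space, as in [7], and $K$ is compact, one passes to the one-point compactification, which is metrizable, and sets $k(\infty)=0$. Minimizers have no mass at $\infty$. Deleting such mass from an iterate does not increase $T_\alpha$ and does not affect weak* convergence in $\mathcal M(\Omega,\mathbb R^m)$.

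From now on, a hierarchy is fixed. For a finite partition $\mathcal P$ of $\Omega$ into cells, let

$$\Pi_{\mathcal P}\mu=\sum_{Q\in\mathcal P}\sum_{y\in X_Q}\Big(\int_Q\varphi_{Q,y}\,\mathrm d\mu\Big)\delta_y.$$

**Lemma 1.** *For all $v\in H$, all cells $Q$ and all $x\in\overline Q$,*

$$s_v(x)\ge\min_{X_Q}s_v-\eta_Q\|v\|. \tag{6}$$

*Moreover, every measure $\mu$ satisfies*

$$\|\Pi_{\mathcal P}\mu\|_{\mathcal M}\le\|\mu\|_{\mathcal M},\qquad\|K^*(\mu-\Pi_{\mathcal P}\mu)\|\le\sum_{Q\in\mathcal P}\eta_Q|\mu|(Q). \tag{7}$$

*Proof.* On $Q$, estimate (6) follows from (5) and the triangle inequality. It extends to $\overline Q$ by continuity. The first part of (7) holds because the $\varphi_{Q,y}$ are non-negative and sum to one. For continuous $u$,

$$\langle\mu-\Pi_{\mathcal P}\mu,u\rangle=\sum_{Q\in\mathcal P}\int_Q\Big(u(x)-\sum_{y\in X_Q}\varphi_{Q,y}(x)u(y)\Big)\cdot\mathrm d\mu(x). \tag{8}$$

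Taking $u=Kv$ with $\|v\|\le1$ and using (5) gives the second part. □

## 3 An adaptive minimization algorithm

We now formulate the method and analyse its convergence and its cost. It maintains a partition into cells and a feasible vector whose slack dominates the interpolation error on every cell. This vector is improved by averaging with a trial vector, which is required to be feasible only at the known nodes. Among all sufficiently good trial vectors, we choose one which minimizes a convex substitute for the cost of the refinement it would cause.

For a finite set $X$, let $\mathcal M(X)$ be the space of measures supported in $X$. Fix a sequence $\{u_i\}_{i\ge1}$ in the unit ball of $\mathcal C(\Omega,\mathbb R^m)$ with dense linear span, and set

$$g(\mu)=\sum_{i=1}^\infty2^{-i}\langle\mu,u_i\rangle^2.$$

This quadratic form is strictly convex and sequentially weak* continuous. The set of minimizers of $T_\alpha$ is convex and sequentially weak* compact. It therefore contains exactly one element $\mu^g$ with the least value of $g$.

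**Algorithm 1.**

1. Set $n=0$, $\mathcal P_0=\mathcal Q_0$, $v^0=0$ and $\rho_{-1}=2\|f\|$. Let $X_0$ consist of the nodes of the cells in $\mathcal P_0$. Every cell $Q$ has a counter $\Lambda_Q$, initially zero.

2. Evaluate $k$ at those points of $X_n$ where it is not yet known. Compute a minimizer $\hat\mu^n$ of $T_\alpha$ over $\mathcal M(X_n)$ and put
$$U_n=T_\alpha(\hat\mu^n),\qquad G_n=U_n-D(v^n),$$
$$\rho_n=\min\big\{\rho_{n-1},\ \|f-K^*\hat\mu^n\|+\sqrt{2G_n}\big\}.$$

3. Let the iterate $\mu^n$ minimize $g$ over $\{\mu\in\mathcal M(X_n):T_\alpha(\mu)\le U_n+G_n/4\}$.

4. With $t_Q^n(v)=(32\rho_n\eta_Q)^{-1}\min_{X_Q}s_v$, compute a minimizer $z^n$ of
$$\Phi_n(v)=\sum_{Q\in\mathcal P_n}c_Q\,[1-t^n_Q(v)]_+^2$$
over the set
$$F_n=\{v\in H:\ s_v\ge0\text{ on }X_n,\ D(v)\ge U_n-G_n/2\}.$$

5. Set $v^{n+1}=\frac12(v^n+z^n)$. For each $Q\in\mathcal P_n$, add $\lambda_Q^n=[1-t_Q^n(z^n)]_+$ to $\Lambda_Q$.

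6. Obtain $\mathcal P_{n+1}$ by replacing each $Q\in\mathcal P_n$ with $\Lambda_Q\ge\frac12$ by its children. Obtain $X_{n+1}$ by adding their nodes to $X_n$. Increase $n$ and return to Step 2.

Iteration $n$ involves the kernel only through its values on $X_n$. All three subproblems are convex and finite-dimensional. For Step 4, note that the orthogonal projection onto the span of $f$ and the ranges of $k(y)$, $y\in X_n$, preserves the slack on $X_n$ and does not decrease $D$.

We abbreviate $\Pi_n=\Pi_{\mathcal P_n}$ and begin with the invariants of the iteration.

**Proposition 2.** *Algorithm 1 is well defined. For every $n\ge0$ and every minimizer $\mu^*$,*

$$\|v^*\|\le\rho_n\le\|v^*\|+2\sqrt{2G_n}, \tag{9}$$

$$\sum_{Q\in\mathcal P_n}\eta_Q|\mu^*|(Q)\le\frac{G_n}{8\rho_n},\qquad0\le U_n-T^*\le r(\Pi_n\mu^*)\le\frac{G_n}{4}, \tag{10}$$

$$G_{n+1}\le\tfrac34G_n. \tag{11}$$

*Proof.* We show by induction that, on entering Step 2, we have $\rho_{n-1}>0$, $D(v^0)\le\dots\le D(v^n)$ and

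$$s_{v^n}\ge8\rho_{n-1}\eta_Q\quad\text{on each }Q\in\mathcal P_n. \tag{12}$$

For $n=0$, both sides of (12) equal $\alpha$. Assume these statements for some $n$. Then $v^n$ is feasible. Since the node sets increase, $U_0\ge\dots\ge U_n\ge T^*\ge D(v^n)$, and hence $G_0\ge\dots\ge G_n\ge0$.

Consider the set
$$E_n=\{v\in H:\ s_v\ge0\text{ on }X_n,\ D(v)\ge D(v^n)\},$$
which contains $v^*$ and $F_n$. For $v\in E_n$ and $j\le n$, inequality (3) applied to $\hat\mu^j$ gives

$$\|f-K^*\hat\mu^j-v\|\le\sqrt{2G_j}. \tag{13}$$

Because $G_0=U_0\le\|f\|^2/2$, we have $\|f-K^*\hat\mu^0\|+\sqrt{2G_0}\le\rho_{-1}$. Therefore
$$\rho_n=\min_{0\le j\le n}\big(\|f-K^*\hat\mu^j\|+\sqrt{2G_j}\big).$$
It follows that $\rho_n\ge\sqrt{2G_n}$ and that $\|v\|\le\rho_n$ on $E_n$. Taking $v=v^*$ here and in (13) proves (9). In particular, $\rho_n>0$.

From (12), $\rho_n\le\rho_{n-1}$ and (3), we obtain
$$8\rho_n\sum_{Q\in\mathcal P_n}\eta_Q|\mu^*|(Q)\le\int_\Omega s_{v^n}\,\mathrm d|\mu^*|\le T^*-D(v^n)\le G_n.$$
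By (7), the number $e=\|K^*(\mu^*-\Pi_n\mu^*)\|$ satisfies $e\le G_n/(8\rho_n)\le\rho_n$, and
$$r(\Pi_n\mu^*)\le\|v^*\|e+\frac{e^2}{2}\le2\rho_ne\le\frac{G_n}{4}.$$
As $\Pi_n\mu^*\in\mathcal M(X_n)$, this proves (10).

By (10), $v^*\in F_n$. Thus $F_n$ is non-empty, closed, convex and bounded, and the continuous convex functional $\Phi_n$ attains its minimum there. The admissible set in Step 3 is non-empty and compact, so $\mu^n$ exists as well. Concavity of $D$ gives
$$D(v^{n+1})\ge\tfrac12(U_n-G_n)+\tfrac12\big(U_n-\tfrac12G_n\big)=U_n-\tfrac34G_n\ge D(v^n).$$
Together with $U_{n+1}\le U_n$, this yields (11).

It remains to verify (12) for $n+1$. Since $\|z^n\|\le\rho_n$, estimate (6) shows that
$$s_{z^n}\ge\big(32\,t_Q^n(z^n)-1\big)\rho_n\eta_Q\quad\text{on each }Q\in\mathcal P_n.$$
If $Q$ is not split, then $\lambda_Q^n<\frac12$, so $s_{z^n}\ge15\rho_n\eta_Q$ on $Q$. Concavity and (12) give $s_{v^{n+1}}\ge8\rho_n\eta_Q$ there. If $Q$ is split, we use only $t_Q^n(z^n)\ge0$. On each child $Q'$, we find
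$$s_{v^{n+1}}\ge\tfrac12(8-1)\rho_n\eta_Q=14\rho_n\eta_{Q'}.$$
This completes the induction. □

We turn to the cost. For $\varepsilon>0$, let $n(\varepsilon)$ be the first index with $G_n\le2\varepsilon$. The number of kernel evaluations up to this point is

$$N(\varepsilon)=\#X_{n(\varepsilon)}.$$

Given a feasible $v$ and $\rho>0$, call a cell *critical* if $\min_{X_Q}s_v<64\rho\eta_Q$, and put

$$B(v,\rho)=\sum_{Q\text{ critical}}c_Q,$$

where the sum extends over all generations.

This quantity has a direct meaning if $\|v\|\le\rho$. By (6), the children of a non-critical cell are then non-critical. Hence $B(v,\rho)$ is the splitting cost of a branch-and-bound verification of $\|Kv\|_\infty\le\alpha$ in which the error bound $\rho\eta_Q$ is multiplied by the safety factor 64.

**Proposition 3.** *For each $\rho>\|v^*\|$, there is a number $N_\rho$, independent of $\varepsilon$, such that*

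$$N(\varepsilon)\le N_\rho+6\inf_{v\in\mathcal V(\varepsilon/2)}B(v,\rho)\qquad\text{for all }\varepsilon>0.$$

*For $\rho=2\|f\|$, one can take $N_\rho=\#X_0$.*

*Proof.* Set $W_n=\sum_{Q\in\mathcal P_n}c_Q\lambda^n_Q$. A cell is split only when its counter has reached $\frac12$, and splitting it adds at most $c_Q$ nodes. Therefore

$$N(\varepsilon)\le\#X_0+2\sum_{n<n(\varepsilon)}W_n. \tag{14}$$

By (9) and (11), there is a first index $n_0\ge0$ with $\rho_{n_0}\le\rho$. It equals zero for $\rho=2\|f\|$. Define $N_\rho=\#X_0+2\sum_{n<n_0}W_n$.

Let $v\in\mathcal V(\varepsilon/2)$ and $n_0\le n<n(\varepsilon)$. Then $\varepsilon/2<G_n/4$, and (10) shows that $v\in F_n$. The functions $t_Q^n$ are concave and $t\mapsto[1-t]_+^2$ is non-increasing. For $\sigma\in[0,1]$, we thus have
$$\Phi_n(z^n)\le\Phi_n\big(z^n+\sigma(v-z^n)\big)\le\sum_{Q\in\mathcal P_n}c_Q\Big[1-t_Q^n(z^n)-\sigma\big(t_Q^n(v)-t_Q^n(z^n)\big)\Big]_+^2.$$
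The right-hand side is differentiable in $\sigma$ and equals $\Phi_n(z^n)$ at $\sigma=0$. Its derivative at zero is therefore non-negative. Since $t_Q^n(z^n)<1$ whenever $\lambda_Q^n>0$, this gives
$$\sum_{Q\in\mathcal P_n}c_Q\lambda_Q^n\,t_Q^n(v)\le\sum_{Q\in\mathcal P_n}c_Q\lambda_Q^n\,t_Q^n(z^n)\le W_n.$$

Now $t_Q^n(v)\ge0$ for all cells. For non-critical cells, $t_Q^n(v)\ge2$, because $\rho_n\le\rho$. The non-critical cells consequently contribute at most half of $W_n$, which means that
$$W_n\le2\sum_{Q\in\mathcal P_n\text{ critical}}c_Q\lambda_Q^n.$$
Each increment $\lambda_Q^n$ is at most one, and a cell leaves the partition for good once its counter reaches $\frac12$. No counter ever exceeds $\frac32$. Summation over $n$ gives
$$\sum_{n_0\le n<n(\varepsilon)}W_n\le3B(v,\rho),$$
and the claim follows from (14). □

These propositions lead to the first main result.

**Theorem 1.** *Let a cell hierarchy for $k$ be given. Then Algorithm 1 has the following properties.*

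(i) *For all $n\ge0$, $\ r(\mu^n)\le\frac12G_n\le\frac14\|f\|^2(3/4)^n$.*

(ii) *The whole sequence $\{\mu^n\}$ converges in the weak\* sense to the minimizer $\mu^g$.*

(iii) *For every $\varepsilon>0$, the iterate $\mu^{n(\varepsilon)}$ has error at most $\varepsilon$, and the number of kernel evaluations needed to compute it satisfies*
$$N(\varepsilon)\le\#X_0+6\inf_{v\in\mathcal V(\varepsilon/2)}B\big(v,2\|f\|\big).$$

*Proof.* Step 3 and (10) give $r(\mu^n)\le U_n-T^*+G_n/4\le G_n/2$. With (11) and $G_0\le\|f\|^2/2$, this proves (i). Statement (iii) follows from (i) and Proposition 3.

For (ii), we first show that $\Pi_n\mu^g\rightharpoonup^*\mu^g$. Fix $\ell$, and let $A_n$ be the union of the cells of $\mathcal P_n$ of generation less than $\ell$. By (9) and (10),
$$|\mu^g|(A_n)\le\frac{G_n}{8\|v^*\|\eta_\ell}\longrightarrow0.$$
Let $u$ be continuous and let $\omega_\ell$ be its largest oscillation on the closure of a cell in $\mathcal Q_\ell$. From (8),
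$$|\langle\mu^g-\Pi_n\mu^g,u\rangle|\le\omega_\ell\|\mu^g\|_{\mathcal M}+2\|u\|_\infty|\mu^g|(A_n).$$
Letting first $n$ and then $\ell$ tend to infinity proves the asserted convergence.

By (10), $T_\alpha(\Pi_n\mu^g)\le T^*+G_n/4\le U_n+G_n/4$, so $\Pi_n\mu^g$ is admissible in Step 3. Hence
$$\limsup_{n\to\infty}g(\mu^n)\le\lim_{n\to\infty}g(\Pi_n\mu^g)=g(\mu^g).$$
By (i), $\{\mu^n\}$ is a bounded minimizing sequence. Every subsequence therefore has a further subsequence converging in the weak* sense to a minimizer of $T_\alpha$. At this limit, $g$ is at most $g(\mu^g)$, so the limit is $\mu^g$. This proves (ii). □

The relation between the number of peaks and the error in [7, Theorem 3] is recovered by Maurey's sampling argument [18].

**Corollary 1.** *In the situation of Theorem 1, let $J\ge1$ and $n=\lceil\log_{4/3}J\rceil$. Without further kernel evaluations, one obtains from $\mu^n$ a measure $\tilde\mu^J$ with at most $J$ peaks such that $r(\tilde\mu^J)=\mathcal O(J^{-1})$ and $\tilde\mu^J\rightharpoonup^*\mu^g$ as $J\to\infty$.*

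*Proof.* Put $M=\|\mu^n\|_{\mathcal M}$, so that $M\le\|f\|^2/\alpha$. Write $\mu^n$ as a convex combination of single peaks of norm $M$ located in $X_n$. Let $\tilde\mu$ be the mean of $J$ independent draws from this combination. Then $\|\tilde\mu\|_{\mathcal M}\le M$, and computing variances gives
$$\mathbb E\big[T_\alpha(\tilde\mu)+g(\tilde\mu-\mu^n)\big]\le T_\alpha(\mu^n)+\Big(\frac{\|K\|^2}{2}+1\Big)\frac{M^2}{J}.$$
Choose as $\tilde\mu^J$ one of the finitely many outcomes for which the bracket does not exceed its mean. By Theorem 1 (i), both $r(\tilde\mu^J)$ and $g(\tilde\mu^J-\mu^n)$ are $\mathcal O(J^{-1})$. A bounded sequence on which $g$ tends to zero is a weak* null sequence, so Theorem 1 (ii) completes the proof. □

## 4 Complexity for Hölder-continuous kernels

In this section, the cost of Algorithm 1 is expressed by the integral (2) and compared with the cost of other methods. Let $\Omega=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $0<\nu\le2$. Functions on $\Omega$ are identified with periodic functions on $\mathbb R^d$. For a function $\phi$ with values in a normed space, put

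$$R\phi(x,\xi)=\phi(x+\xi)-\phi(x)-\phi'(x)\xi,\qquad[\phi]_\nu=\sup_{x,\ \xi\ne0}\frac{\|R\phi(x,\xi)\|}{|\xi|_\infty^\nu}.$$

For $\nu\le1$, the derivative term is omitted. For $\nu>1$, the function is required to be differentiable. Throughout this section, $c$ and $C$ denote positive constants which depend only on $d$ and $\nu$.

We assume that a bound $L\ge[k]_\nu$ is known and, enlarging it if necessary, that $L\ge\eta_0$. Let $h_\ell$ be the largest number $2^{-j}$, $j\ge0$, with $Lh_\ell^\nu\le\eta_\ell$. Then

$$\tfrac12(\eta_\ell/L)^{1/\nu}\le h_\ell\le(\eta_\ell/L)^{1/\nu}. \tag{15}$$

The *dyadic hierarchy* has the half-open dyadic cubes of side $h_\ell$ as its cells of generation $\ell$. The nodes are the vertices, and the $\varphi_{Q,y}$ are the multilinear interpolation weights. These weights reproduce affine functions, so (5) holds. By (15), $c_Q\le C$.

We write $\mathcal L^d$ for the Lebesgue measure and, in accordance with (2),
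$$I(\varepsilon)=\inf_{v\in\mathcal V(\varepsilon)}\int_{\mathbb T^d}s_v^{-d/\nu}\,\mathrm dx.$$
Replacing $v$ by $\frac12(v+v^*)$ and using concavity shows that

$$I(\varepsilon/2)\le2^{d/\nu}I(\varepsilon). \tag{16}$$

Both complexity bounds rely on the fact that a non-negative slack cannot vary quickly.

**Lemma 2.** *For feasible $v$ and all $x,\xi\in\mathbb R^d$,*

$$s_v(x+\xi)\le2s_v(x)+2[k]_\nu\|v\|\,|\xi|_\infty^\nu. \tag{17}$$

*Proof.* With $w=Kv$, we have
$$w(x+\xi)+w(x-\xi)-2w(x)=Rw(x,\xi)+Rw(x,-\xi)$$
and $[w]_\nu\le[k]_\nu\|v\|$. The triangle inequality yields
$$s_v(x+\xi)+s_v(x-\xi)\le2s_v(x)+2[k]_\nu\|v\|\,|\xi|_\infty^\nu.$$
It remains to use $s_v(x-\xi)\ge0$. □

**Proposition 4.** *For the dyadic hierarchy and every feasible $v$ with $\|v\|\le\rho$,*
$$B(v,\rho)\le C(L\rho)^{d/\nu}\int_{\mathbb T^d}s_v^{-d/\nu}\,\mathrm dx.$$

*Proof.* On a critical cell of generation $\ell$, estimate (17) gives
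$$s_v\le128\rho\eta_\ell+2L\rho h_\ell^\nu\le130\rho\eta_\ell.$$
The number of such cells is at most $h_\ell^{-d}\mathcal L^d(\{s_v\le130\rho\eta_\ell\})$. Using (15) and $c_Q\le C$, we get
$$B(v,\rho)\le CL^{d/\nu}\int_{\mathbb T^d}\ \sum_{\ell:\ 130\rho\eta_\ell\ge s_v(x)}\eta_\ell^{-d/\nu}\,\mathrm dx.$$
The inner sum is geometric and at most $C(\rho/s_v(x))^{d/\nu}$. □

For the lower bound, we specify what it means to guarantee an accuracy from pointwise information. The data $f$, $\alpha$ and the bound $L$ are kept fixed.

**Definition 2.** A finite set $X\subset\mathbb T^d$ *certifies the accuracy $\varepsilon$* for $k$ if there is a $\mu\in\mathcal M(X)$ with the following property. Whenever a kernel $\tilde k$ satisfies $[\tilde k]_\nu\le L$ and coincides with $k$ in some neighbourhood of $X$, the measure $\mu$ minimizes the Tikhonov functional of $\tilde k$ up to $\varepsilon$. The least cardinality of such a set is denoted by $N^*(\varepsilon)$.

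Consider any deterministic method which inspects values or derivatives of the kernel at finitely many points and returns finitely many peaks. Suppose that it achieves accuracy $\varepsilon$ for every kernel with seminorm at most $L$. Its inspected points and peak positions then form a certifying set, because it cannot distinguish $\tilde k$ from $k$. It thus uses at least $N^*(\varepsilon)$ points, even if it was designed for the particular kernel $k$.

A run of Algorithm 1 up to the computation of $\mu^{n(\varepsilon)}$ is also a run for every such $\tilde k$ with $X=X_{n(\varepsilon)}$. By Theorem 1,

$$N^*(\varepsilon)\le N(\varepsilon). \tag{18}$$

We next construct the perturbations which will be hidden between the points of $X$. Put $b=L\|v^*\|$, and let $h_*$ be the largest number $2^{-j}$, $j\ge0$, with $bh_*^\nu\le\alpha$. The side and the centre of a dyadic cube $Q$ are denoted by $h_Q$ and $x_Q$.

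**Lemma 3.** *There is a $\gamma\in\,]0,\frac12]$, depending only on $d$ and $\nu$, with the following property. For each finite family $\mathcal W$ of disjoint dyadic cubes with sides at most $h_*$, there is a smooth function $\tau:\mathbb T^d\to[0,\frac12]$, compactly supported in the union of the corresponding open cubes, such that*
$$\tau(x_Q)=\frac{\gamma bh_Q^\nu}{\alpha}\quad\text{for }Q\in\mathcal W,\qquad[\tau w^*]_\nu\le\frac b2.$$

*Proof.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with compact support in $]-\frac12,\frac12[^d$ and $\psi(0)=1$. Let $\tau$ be the periodic extension of
$$x\mapsto\frac{\gamma b}{\alpha}\sum_{Q\in\mathcal W}h_Q^\nu\,\psi\Big(\frac{x-x_Q}{h_Q}\Big).$$
Then $0\le\tau\le\gamma$, and only the seminorm has to be estimated.

The rescaled function $u(y)=\alpha^{-1}w^*(x_Q+h_Qy)$ satisfies $|u|_*\le1$ and $[u]_\nu\le bh_Q^\nu/\alpha\le1$. For $\nu>1$, these bounds imply $|u'(y)\xi|_*\le3$ whenever $|\xi|_\infty=1$. We have
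$$R(\psi u)(y,\xi)=R\psi(y,\xi)\,u(y)+\psi(y)\,Ru(y,\xi)+\big(\psi(y+\xi)-\psi(y)\big)\big(u(y+\xi)-u(y)\big).$$
The last product is bounded by $C\min\{1,|\xi|_\infty\}$ if $\nu\le1$, and by $C\min\{1,|\xi|_\infty^2\}$ if $\nu>1$. Hence $[\psi u]_\nu\le C$.

Scaling back shows that the part of $\tau w^*$ supported in any one cube of $\mathbb R^d$ has seminorm at most $C\gamma b$. These parts have disjoint supports. Only those whose support contains $x$ or $x+\xi$ contribute to $R(\tau w^*)(x,\xi)$. Thus $[\tau w^*]_\nu\le2C\gamma b$, and a sufficiently small $\gamma$ has the required properties. □

**Proposition 5.** *There is a $\theta\in\,]0,\frac12]$, depending only on $d$ and $\nu$, such that $[k]_\nu\le\theta L$ and $0<\varepsilon\le\|v^*\|^2/18$ imply*
$$b^{d/\nu}I(\varepsilon)\le C\Big(N^*(\varepsilon)+1+(b/\alpha)^{d/\nu}\Big).$$

*Proof.* Put $\gamma_1=\gamma/64$ and $\theta=\gamma_1/8$. Let $X$ and $\mu$ be as in Definition 2, with $\#X=N^*(\varepsilon)$. We construct an $\varepsilon$-certificate whose slack is large away from $X$, and then estimate its integral.

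*Step 1: A perturbed problem.* Let $\mathcal W$ consist of the maximal half-open dyadic cubes of side at most $h_*$ which contain no point of $X$. They partition $\mathbb T^d\setminus X$. Take a finite subfamily $\mathcal W'$ and the associated function $\tau$ from Lemma 3. For $\sigma\in[0,1]$, define
$$K_\sigma v=Kv+\sigma\frac{\langle v,v^*\rangle}{\|v^*\|^2}\,\tau w^*.$$
The kernel of $K_\sigma$ coincides with $k$ near $X$. Its seminorm is at most $\theta L+b/(2\|v^*\|)\le L$. The corresponding Tikhonov functional $T^\sigma$ therefore satisfies

$$\min T^\sigma\ge T^\sigma(\mu)-\varepsilon=T_\alpha(\mu)-\varepsilon\ge T^*-\varepsilon. \tag{19}$$

Let $\mu^*$ minimize $T_\alpha$. By Proposition 1,
$$a:=\frac{\langle\mu^*,\tau w^*\rangle}{\|v^*\|^2}=\frac{\alpha}{\|v^*\|^2}\int\tau\,\mathrm d|\mu^*|\ge0.$$
Moreover, $f-K_\sigma^*\mu^*=(1-\sigma a)v^*$, and so
$$T^\sigma(\mu^*)=T^*-\tfrac12\sigma a(2-\sigma a)\|v^*\|^2.$$
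By (19), $\sigma a(2-\sigma a)\le\frac19$ for all $\sigma\in[0,1]$. This excludes $a\ge1$, as the choice $\sigma=1/a$ shows. Taking $\sigma=1$, we conclude that $a\le\frac19$ and $T^1(\mu^*)\le T^*$.

Let $\tilde v$ be the optimal residual for $K_1$. Then
$$D(\tilde v)=\min T^1\ge T^*-\varepsilon\ge T^1(\mu^*)-\varepsilon.$$
Inequality (3) for $K_1$ gives $\|(1-a)v^*-\tilde v\|\le\sqrt{2\varepsilon}\le\frac13\|v^*\|$. Consequently,
$$\|\tilde v-v^*\|\le\tfrac12\|v^*\|,\qquad\kappa:=\frac{\langle\tilde v,v^*\rangle}{\|v^*\|^2}\in\big[\tfrac12,\tfrac32\big].$$

*Step 2: A certificate for the original problem.* Feasibility of $\tilde v$ for $K_1$ means that $|K\tilde v+\kappa\tau w^*|_*\le\alpha$. Since $0\le\kappa\tau\le1$, the vector $v=\frac12(\tilde v+v^*)$ satisfies
$$2|Kv|_*\le\alpha+(1-\kappa\tau)\alpha,$$
which gives $s_v\ge\alpha\tau/4$. Together with the concavity of $D$, we obtain

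$$v\in\mathcal V(\varepsilon),\qquad\|v\|\le2\|v^*\|,\qquad s_v(x_Q)\ge\tfrac14\gamma bh_Q^\nu\quad\text{for }Q\in\mathcal W'. \tag{20}$$

The conditions (20) are weakly closed in $v$. Exhausting $\mathcal W$ by finite subfamilies and taking a weak limit of a subsequence, we find a single $v$ for which (20) holds with $\mathcal W'=\mathcal W$. Write $s=s_v$. By Lemma 2,

$$s(y)\le2s(x)+4\theta b|x-y|_\infty^\nu\qquad\text{for all }x,y. \tag{21}$$

For $x\in Q\in\mathcal W$, take $y=x_Q$ in (21). As $4\theta\le\gamma/8$, it follows that $s(x)\ge\gamma bh_Q^\nu/16$.

Let $\Delta(x)$ be the periodic distance from $x$ to $X$ in the maximum norm, with $\Delta=\infty$ if $X$ is empty. Either $h_Q=h_*$, or the dyadic parent of $Q$ meets $X$, in which case $\Delta(x)\le2h_Q$. Since $2^{-\nu}\ge\frac14$, we arrive at

$$s(x)\ge\gamma_1b\min\{\Delta(x),h_*\}^\nu\qquad\text{for all }x. \tag{22}$$

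*Step 3: The integral.* By (22), the set $\{\Delta\ge h_*\}$ contributes at most
$$Ch_*^{-d}\le C\big(1+(b/\alpha)^{d/\nu}\big)$$
to $\int(b/s)^{d/\nu}\,\mathrm dx$. Assign every other $x\notin X$ to a nearest point $y\in X$. By (22) and the choice of $\theta$, we have $4\theta b\Delta(x)^\nu\le s(x)/2$. Applying (21) in both directions gives
$$0<s(x)\le4s(y),\qquad s(y)\le3s(x).$$
By (22) again, the points assigned to $y$ lie in a cube of side $2\big(4s(y)/(\gamma_1b)\big)^{1/\nu}$. At these points, the integrand is at most $(3b/s(y))^{d/\nu}$. Their contribution is therefore at most $2^d(12/\gamma_1)^{d/\nu}$. Summation over $y\in X$ proves the claim. □

We can now determine the complexity of each individual problem.

**Theorem 2.** *Let $\Omega=\mathbb T^d$, $0<\nu\le2$ and $L\ge\max\{[k]_\nu,\eta_0\}$. Run Algorithm 1 with the dyadic hierarchy. There are positive constants $c$, $C$ and $\theta$, depending only on $d$ and $\nu$, such that the following holds.*

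(i) *For $0<\varepsilon\le\|f\|^2$,*
$$N(\varepsilon)\le C\big(L\|f\|\big)^{d/\nu}I(\varepsilon).$$

(ii) *If $[k]_\nu\le\theta L$ and zero is not a minimizer of $T_\alpha$, then, for all sufficiently small $\varepsilon>0$,*
$$c\big(L\|v^*\|\big)^{d/\nu}I(\varepsilon)\le N^*(\varepsilon)\le N(\varepsilon)\le C\big(L\|v^*\|\big)^{d/\nu}I(\varepsilon).$$

*The threshold for $\varepsilon$ in* (ii) *may depend on the problem.*

*Proof.* By (4), each $v\in\mathcal V(\varepsilon/2)$ satisfies $\|v\|\le\|v^*\|+\sqrt\varepsilon$. In the situation of (i), this is at most $2\|f\|$. Theorem 1 (iii), Proposition 4 and (16) give
$$N(\varepsilon)\le\#X_0+C(L\|f\|)^{d/\nu}I(\varepsilon).$$
By (15), $\#X_0\le C(L\|f\|/\alpha)^{d/\nu}$. Since $I(\varepsilon)\ge\alpha^{-d/\nu}$, statement (i) follows.

For $\varepsilon\le\|v^*\|^2$, the same argument with Proposition 3 and $\rho=2\|v^*\|$ yields
$$N(\varepsilon)\le N_\rho+Cb^{d/\nu}I(\varepsilon).$$
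In view of (18) and Proposition 5, statement (ii) follows once we know that $I(\varepsilon)\to\infty$ as $\varepsilon\to0$, for then the additive terms can be absorbed.

Let $\mu^*\ne0$ be a minimizer, $\varepsilon\le\|f\|^2/2$ and $v\in\mathcal V(\varepsilon)$. By (4), $\|v\|\le2\|f\|$, and there is a point $x$ with $s_v(x)\le\varepsilon/\|\mu^*\|_{\mathcal M}$. Lemma 2 then gives
$$I(\varepsilon)\ge\int_{|\xi|_\infty<1/2}\Big(\frac{2\varepsilon}{\|\mu^*\|_{\mathcal M}}+4L\|f\|\,|\xi|_\infty^\nu\Big)^{-d/\nu}\,\mathrm d\xi.$$
By monotone convergence, the right-hand side tends to infinity. □

*Remark 2.* The lower bound applies to every implementation of the methods discussed in the introduction which rests on pointwise information and guarantees its accuracy over the Hölder class. It does not apply to methods which exploit further structure, such as higher smoothness or the explicit spline representation in [7, Section 5].

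## 5 Rates and examples

The integral $I(\varepsilon)$ can be estimated through the optimal dual variable. Let $0<\varepsilon\le\|f\|^2/2$ and $\sigma=\varepsilon/\|f\|^2$. By concavity, $D((1-\sigma)v^*)\ge(1-\sigma)T^*$, so $(1-\sigma)v^*\in\mathcal V(\varepsilon)$. The slack of this vector is $\sigma\alpha+(1-\sigma)s_{v^*}$. Hence

$$I(\varepsilon)\le2^{d/\nu}\int_{\mathbb T^d}\Big(\alpha-|w^*(x)|_*+\frac{\alpha\varepsilon}{\|f\|^2}\Big)^{-d/\nu}\,\mathrm dx. \tag{23}$$

This gives rates in terms of $J_n=\#X_n$, the total number of kernel evaluations. The number of peaks of $\mu^n$ is at most $J_n$.

**Corollary 2.** *In the setting of Theorem 2* (i)*, suppose that*
$$\mathcal L^d\big(\{\alpha-|w^*|_*\le t\}\big)\le C_0t^\beta\qquad\text{for all }t>0,$$
*where $0\le\beta\le d/\nu$. Then, with positive constants $C_1,c_1$ which depend on the problem,*
$$r(\mu^n)\le\begin{cases}C_1J_n^{-\nu/(d-\beta\nu)}&\text{if }\beta<d/\nu,\\ C_1\exp(-c_1J_n)&\text{if }\beta=d/\nu.\end{cases}$$

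*Proof.* Put $t=\alpha\varepsilon/\|f\|^2$. Split the integral in (23) according to the conditions $2^jt\le s_{v^*}+t<2^{j+1}t$, $j\ge0$. The $j$-th part is $\mathcal O\big((2^jt)^{\beta-d/\nu}\big)$, and it vanishes if $2^jt>\alpha+t$. By Theorem 2 (i), $N(\varepsilon)$ is $\mathcal O(\varepsilon^{\beta-d/\nu})$ in the first case and $\mathcal O(\log(\|f\|^2/\varepsilon))$ in the second.

If $G_n=0$, then $r(\mu^n)=0$. Otherwise, take $\varepsilon=G_n/2$. By (11), $n(\varepsilon)=n$, so $J_n=N(\varepsilon)$ and $r(\mu^n)\le\varepsilon$. Solving the above bounds for $\varepsilon$ gives the result. □

*Example 1.* Let $\nu=2$, and assume that $\alpha-|w^*(x)|_*$ is bounded below by a positive multiple of $\operatorname{dist}(x,S)^2$. If $S$ is finite, then $\beta=d/2$, and $\mathcal O(\log(1/\varepsilon))$ kernel evaluations suffice. The kernel values on $S$ may be linearly dependent, points of $S$ may carry no mass, the minimizer need not be unique, and $H$ may be infinite-dimensional. If $S$ is a compact smooth submanifold of dimension $d_0\ge1$, then $\beta=(d-d_0)/2$, and $\mathcal O(\varepsilon^{-d_0/2})$ evaluations suffice. The algorithm is given no information about $S$.

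*Example 2.* The infimum in (2) can be much smaller than the right-hand side of (23). Let $m=1$, $\nu=2$, $H=\mathbb R^2$, $\alpha=1$, $f=(2,0)$ and
$$k(x)=\big(1,q(x)\big),\qquad q(x)=\frac1d\sum_{i=1}^d\sin^2(\pi x_i).$$
Then $\delta_0$ is a minimizer, $T^*=\frac32$, $v^*=(1,0)$ and $w^*\equiv1$. The integral in (23) is of order $\varepsilon^{-d/2}$.

For $\varepsilon\le\frac12$, however, the vector $v=(1-\varepsilon/4,-\sqrt\varepsilon)$ satisfies
$$D(v)=\frac32-\frac{3\varepsilon}{4}-\frac{\varepsilon^2}{32},\qquad s_v=\frac\varepsilon4+\sqrt\varepsilon\,q.$$
Thus $v\in\mathcal V(\varepsilon)$, and Theorem 2 gives $N(\varepsilon)=\mathcal O\big(\varepsilon^{-d/4}\log(1/\varepsilon)\big)$. On every grid containing the origin, the discrete dual variable equals $w^*$, so a rule which refines wherever it is nearly active refines everywhere. Step 4 of Algorithm 1 takes advantage of the cheaper certificate without being told about it.

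*Remark 3.* The upper bounds also cover bounded open sets $\Omega\subset\mathbb R^d$ for which the extension of $k$ by zero has a finite seminorm. One rescales $\Omega$ into the interior of the unit cube and extends periodically. As in Remark 1, peaks outside $\Omega$ can be discarded. This applies with $\nu=2$ to the deconvolution problem in [7, Example 1] if the convolution kernel belongs to $H^2(\mathbb R^d)$, and to the cubic spline kernels in [7, Section 5]. It applies with $\nu=\frac12$ to the elliptic problem in [7, Example 2], because $H^2$ embeds into $\mathcal C^{0,1/2}$ for $d\le3$.

## 6 Summary and conclusions

For compact operators whose kernel has a known modulus of continuity, the Tikhonov functional can be minimized over the Radon measures by point evaluations and finite-dimensional convex problems alone. The resulting iterates carry a computable error bound which decreases geometrically, and they converge in the weak* sense whether or not the minimizer is unique.

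For kernels of Hölder order at most two on the torus, the total number of evaluations is governed by the integral (2). If zero is not a minimizer and the seminorm is a sufficiently small fraction of its known bound, this number is asymptotically optimal on each problem, up to a factor depending only on $d$ and $\nu$, among methods which guarantee their accuracy from pointwise information.

Non-compact operators, which are admitted in [7], are not covered. The analysis also leaves aside the arithmetic cost and the inexact solution of the convex subproblems, as well as optimality in classes of smoothness greater than two.
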